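# Why Do Fairness Bounds Guarantee Stability? A Short Proof for Federated Learning Under Altruistic Behaviors

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a group of clients may abandon a shared model if training separately serves them better. Gao, Wang, Zhao, Yao and Wei gave five egalitarian fairness bounds that rule this out, one for selfish clients and four for altruistic clients. Their proofs rest on a sign analysis of the derivative of a ratio of errors. We prove all five bounds with one chain of inequalities, based on the observation that extra sampling noise harms the grand coalition least. The argument covers every friendship network and every mixture of behaviors, and it identifies the exact threshold behind the bounds. A four-client example shows that the result depends on how the fairness level is defined, and that one of the published bounds is not always optimal.

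## 1 Introduction

FL lets clients train a common model without pooling their data. Clients with small datasets typically receive larger errors, and *egalitarian fairness* concerns this disparity. Since participation is voluntary, one also wants *core stability*: no group should prefer to leave.

Gao et al. [1] connect the two notions for clients who may care about their friends' errors. Their main result, Propositions 2–6 of [1], gives a fairness bound guaranteeing core stability for each of five behaviors. They differentiate a ratio of errors with respect to the heterogeneity parameter and study the signs of two auxiliary polynomials. One of these signs is obtained from a monotonicity property that is assumed without proof [1, Eqs. (24)–(26)]. The derivation is then adapted to each of the other four behaviors. This leads us to ask: *Which property of the errors do the bounds actually need? Can one argument serve all behaviors?*

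**Our contributions.** In Section 5 we show that each published bound compares errors at the smallest admissible noise level. Additional noise raises every error in the grand coalition by the same amount $h$, and every error after a split by at least $h$. Maxima and averages commute with adding $h$, so a client who refuses to leave at the smallest noise level refuses at every level. This is the entire proof (Appendices A.1 and A.2). It needs no derivative, no polynomial inequality and no earlier stability theorem.

The rest of the paper is supplementary. It settles when the bounds are optimal, gives the selfish bound in closed form, and exhibits in Section 6 an example that limits how the result can be read.

## 2 Related work

**Stability in FL.** The error model is due to Donahue and Kleinberg [2]. They later proved that the grand coalition of selfish clients is core-stable when no client has more than $\mu_e/\sigma^2$ samples [3, Lemma 10]. Appendix A.3 reproves this by testing a deviation against its smallest member, an idea used in [1] and, as we recall it, in [3]. In [4] they bound the ratio of the largest to the smallest error in a coalition.

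The closest work is [1], and we know of no other proof of its bounds. We take from it the bounds themselves, the idea of comparing a common cap on errors with one member of each deviating group, and the identification of the extremal noise level. Our contribution is the additive comparison that replaces its analysis of ratios.

**Altruism in game theory.** Nguyen et al. [5] introduced altruistic hedonic games, where players care about friends in their own coalition. Kerkmann, Cramer and Rothe [6] study altruism toward friends in any coalition. Gao et al. adapted the latter model to FL, and we use their version.

## 3 Preliminaries

**Model and assumptions.** The grand coalition $\pi_g$ is a finite set of at least two clients. Client $i$ holds $n_i>0$ samples, and $m$ and $l$ denote clients with the fewest and the most samples. For a nonempty coalition $\pi$, put

$$N_\pi=\sum_{j\in\pi}n_j,\qquad Q_\pi=\sum_{j\in\pi}n_j^2,\qquad N_g=N_{\pi_g}.$$

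Each client estimates the mean of its own distribution. The distributions are drawn independently from a common prior. Their means have variance $\sigma^2>0$, and their expected sampling variance is $\mu_e$. A coalition uses FedAvg, which averages the local sample means with weights $p_j=n_j/N_\pi$.

Sampling noise contributes $\sum_j p_j^2\mu_e/n_j$ to the mean squared error of client $i$. The differences between the true means contribute $\sigma^2\big(\sum_{j\ne i}p_j^2+(1-p_i)^2\big)$. Their sum is the formula of [2]:

$$err_i(\pi)=\frac{\mu_e}{N_\pi}+\sigma^2\,\frac{d(\pi,n_i)}{N_\pi^2},\qquad d(\pi,n_i)=Q_\pi-n_i^2+(N_\pi-n_i)^2. \tag{1}$$

Since $d(\pi,n_i)=Q_\pi+N_\pi^2-2N_\pi n_i$, smaller clients have larger errors within any coalition. As in [1, Section 5.2], we assume throughout that the noise level is *admissible*:

$$\mu_e\ge\sigma^2 n_l.$$

**Fairness definition.** We use the definition stated in [1].

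**Definition 1** (Egalitarian fairness) *For $\lambda>0$, the grand coalition is $\lambda$-egalitarian fair if $err_i(\pi_g)/err_j(\pi_g)\ge\lambda$ whenever $n_i\le n_j$.*

Taking $i=m$ shows that the errors $x_j=err_j(\pi_g)$ satisfy the *cap at level $\lambda$*:

$$x_j\le \frac{err_m(\pi_g)}{\lambda}\qquad\text{for all }j\in\pi_g. \tag{2}$$

This is Eq. (16) of [1], the only consequence of fairness used there or here. The case $j=m$ forces $\lambda\le1$ for the FedAvg errors. To give content to every level $\lambda$, we treat an *arbitrary* vector $x$ of grand-coalition errors satisfying (2), such as one produced by a fair training method.

## 4 Game model

A *deviation* is a nonempty proper subset $\pi_s$ of $\pi_g$. After it leaves, both $\pi_s$ and $\pi_c=\pi_g\setminus\pi_s$ run FedAvg. We write $N_s,N_c$ for their sample totals and $z=z(\pi_s)$ for the resulting vector of all clients' errors. Client $i$ evaluates an error vector $v$ by a utility $U_i(v)$, and lower values are preferred.

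**Definition 2** (Core stability) *The grand coalition with errors $x$ is core-stable if every deviation $\pi_s$ contains a client $k$ with $U_k(x)\le U_k(z(\pi_s))$. A deviation with no such client blocks it. Unless otherwise specified, $x$ is the FedAvg error vector.*

This is the stability condition verified in each of the five proofs in [1].

### 4.1 Client behavior

Let $F_i$ be the set of friends of client $i$, and let $w\in(0,1)$. We take $F_i\neq\emptyset$ for purely altruistic clients and $i\notin F_i$ for friendly altruistic clients. The index $r$ is the number of the corresponding proposition in [1].

| $r$ | Behavior | $U_i(v)$ |
|---|---|---|
| 2 | Purely selfish | $v_i$ |
| 3 | Purely welfare altruistic | $\max_{f\in F_i}v_f$ |
| 4 | Purely equal altruistic | $\operatorname{mean}_{f\in F_i}v_f$ |
| 5 | Friendly welfare altruistic | $wv_i+(1-w)\max_{f\in F_i\cup\{i\}}v_f$ |
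| 6 | Friendly equal altruistic | $wv_i+(1-w)\operatorname{mean}_{f\in F_i\cup\{i\}}v_f$ |

A welfare altruist cares about the worst-off friend. Section 4 of [1] prints a minimum for this, but its proofs and its Table 1 use the maximum error, as we do.

All five utilities share one property, where $\mathbf 1$ is the all-ones vector:

$$U_i\text{ is nondecreasing in each coordinate, and }\ U_i(av+b\mathbf 1)=aU_i(v)+b\ \text{ for } a,b\ge0. \tag{3}$$

## 5 Fairness bounds for a core-stable grand coalition

### 5.1 What do the published bounds measure?

At the smallest admissible noise level $\mu_e=\sigma^2n_l$, the errors divided by $\sigma^2$ are

$$e_j(\pi)=\frac{N_\pi n_l+d(\pi,n_j)}{N_\pi^2}>0.$$

Put $E=e_m(\pi_g)$. For a deviation $\pi_s$, define $y=y(\pi_s)$ by $y_j=e_j(\pi_s)$ on $\pi_s$ and $y_j=e_j(\pi_c)$ on $\pi_c$. The bound in Proposition $r$ of [1] is

$$\Lambda_r=\max_{\pi_s}\frac{E}{D_r(\pi_s)}, \tag{4}$$

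with the following denominators.

- **For $r=2,4,6$:** $D_r=U_k(y)$, where $k\in\pi_s$ minimizes $U_k(n)$ and $n$ is the vector of dataset sizes.
- **For $r=3$:** $D_3=\max\{y_{f_1},y_{f_2}\}$. Among the friends of members of $\pi_s$, client $f_1$ is a smallest one in $\pi_s$, and $f_2$ is a smallest one in $\pi_c$.
- **For $r=5$:** $D_5=\max_{a=1,2}\{wy_{k_a}+(1-w)y_{f_a}\}$. The pair $(k_a,f_a)$ minimizes $wn_k+(1-w)n_f$ over $k\in\pi_s$, with $f\in(F_k\cup\{k\})\cap\pi_s$ for $a=1$ and $f\in F_k\cap\pi_c$ for $a=2$.

Ties are broken arbitrarily, and a term with no eligible client is omitted. At least one term always remains.

To match (4) with Eqs. (4)–(8) of [1], replace each expression $N_\pi n_l+d(\pi,n_j)$ there by $N_\pi^2e_j(\pi)$. The quantity $\mathbf Q$ becomes $|F_k|N_s^2N_c^2D_4$ in their Eq. (6), and $(|F_k|+1)N_s^2N_c^2D_6$ in their Eq. (8). In their Eq. (7), $\mathbf Q_1/N_s^2$ and $\mathbf Q_2/(N_s^2N_c^2)$ become the two terms of $D_5$. All prefactors then cancel.

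### 5.2 The optimal fairness bound

Define

$$\Lambda^*=\max_{\pi_s}\frac{E}{\max_{i\in\pi_s}U_i(y(\pi_s))}. \tag{5}$$

**Theorem 1** (One threshold for all behaviors, Appendix A.1) *Suppose that every utility satisfies (3).*

*(a) If $\lambda\ge\max\{1,\Lambda^*\}$, the grand coalition is core-stable with any errors $x$ satisfying (2).*

*(b) If $0<\lambda<\Lambda^*$ and $\mu_e=\sigma^2n_l$, some vector $x$ satisfying (2) is blocked.*

The main result of Gao et al. follows at once.

**Theorem 2** (Propositions 2–6 of [1], Appendix A.2) *Let all clients have behavior $r\in\{2,\dots,6\}$, with any friendship network. If the grand coalition is $\lambda$-egalitarian fair for some $\lambda\ge\Lambda_r$, then it is core-stable. Moreover, $\Lambda_r\ge\Lambda^*$, with equality for $r=2,3$.*

The optimality sought in the proofs of [1] is that of the least $\lambda$ for which the cap (2) guarantees stability at every admissible noise level. Appendix A.4 removes the restriction $\lambda\ge1$ from Theorem 1(a), so this least level is exactly $\Lambda^*$. Thus $\Lambda_2$ and $\Lambda_3$ are always optimal, and the other three bounds are optimal precisely when they equal (5).

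**Theorem 3** (Special cases, Appendix A.3)

*(a) With purely selfish clients, the FedAvg grand coalition is core-stable without any fairness hypothesis, and*

$$\Lambda_2=E=1+\frac{n_l-2n_m}{N_g}+\frac{Q_{\pi_g}}{N_g^2}.$$

*In particular, $\Lambda_2=1$ when all dataset sizes agree.*

*(b) With purely welfare altruistic clients, $\Lambda_3\le1$ if every $F_i$ contains a client of size $n_m$.*

The stability statement in (a) is [3, Lemma 10]. The conclusions $\Lambda_2=1$ and $\Lambda_3\le1$ recover Corollaries 2 and 3 of [1], the latter without the limit $N_g\to\infty$.

### 5.3 Mixed behaviors

Theorem 1 allows each client its own behavior and its own weight $w$. It therefore also gives the mixed bound in Example 1 of [1]. For each deviation, that bound is a maximum of ratios $E/D$ with $D\le\max_{i\in\pi_s}U_i(y)$, so it is at least $\Lambda^*$.

## 6 Evaluation

We evaluate the bounds exactly on one instance, which rules out three strengthenings of Theorem 2.

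### 6.1 Settings

Take dataset sizes $(7,19,19,20)$, with $\sigma^2=1$ and $\mu_e=20$, so that $z=y$. The friendships are $\{1,4\}$ and $\{2,3\}$. All clients are purely altruistic. Each has one friend, so behaviors 3 and 4 coincide.

### 6.2 Results

By (1), the grand-coalition errors are $(5786,4226,4226,4096)/4225$. The table covers all fourteen deviations. Its first two rows use the fact that a smallest member of any coalition has $e_j\ge1$ (Lemma 1 in Appendix A.3).

| $\pi_s$ | $D_4$ | $D_3=\max_{i\in\pi_s}U_i(y)$ |
|---|---|---|
| Any deviation containing 4 | $\ge1$ | $\ge1$ |
| $\{1,2\},\{1,3\},\{2,3\}$ | $\ge1$ | $\ge1$ |
| $\{2\},\{3\}$ | $2098/2116$ | $2098/2116$ |
| $\{1\}$ | $3326/3364$ | $3326/3364$ |
| $\{1,2,3\}$ | $1986/2025$ | $1$ |

Let $\rho=5786/4096$ be the ratio of the largest to the smallest grand-coalition error. Then

$$\Lambda^*=\Lambda_3\approx1.385\ <\ \Lambda_4\approx1.396\ <\ \rho\approx1.413.$$

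**The fairness hypothesis cannot be dropped.** Client 2 blocks alone, because leaving lowers its friend's error from $4226/4225$ to $2098/2116$. This refutes Corollary 1 of [1], which asserts stability for altruistic clients from admissibility alone.

**The level $\lambda$ cannot be read as $\rho$.** The numerical discussion in [1, Section 5.1] uses this ratio in place of Definition 1. Here $\rho$ exceeds both $\Lambda_3$ and $\Lambda_4$, yet the grand coalition is blocked. Propositions 3 and 4 of [1] are therefore false under that reading.

**The bound $\Lambda_4$ is not always optimal.** For $\pi_s=\{1,2,3\}$, selecting a member by dataset sizes misses client 1, who has the largest $U_i(y)$.

## 7 Discussion and Limitations

**Meaning of the fairness level.** Theorem 2 uses Definition 1 as it is stated and applied in the proofs of [1]. For FedAvg, its hypothesis can hold only when $\Lambda_r\le1$, whereas Theorem 1 also covers larger levels. The selfish case holds under any reading of $\lambda$, by Theorem 3(a). We make no claim about the two friendly altruistic cases when $\lambda$ is read as $\rho$.

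**Attainability.** Optimality refers to all error vectors satisfying the cap. We do not determine which of these vectors a training algorithm can realize.

**Other tasks.** The proof of Theorem 1 never uses the form of $d$. It applies whenever the error is $\mu_e/N_\pi$ plus a nonnegative term independent of $\mu_e$.

## 8 Conclusion

The five fairness bounds of Gao et al. are stability tests carried out at the smallest admissible noise level. They remain valid at higher levels because the grand coalition spreads additional noise over the most samples. This one fact proves all five bounds, for any friendship network.

## References

[1] J. Gao, Z. Wang, X. Zhao, X. Yao, and X. Wei. Does egalitarian fairness lead to instability? The fairness bounds in stable federated learning under altruistic behaviors. In *Advances in Neural Information Processing Systems 37*, 2024.

[2] K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. In *Proceedings of AAAI*, pages 5303–5311, 2021. arXiv:2010.00753.

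[3] K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. In *Advances in Neural Information Processing Systems 34*, pages 1287–1298, 2021. arXiv:2106.09580.

[4] K. Donahue and J. Kleinberg. Fairness in model-sharing games. In *Proceedings of the ACM Web Conference*, pages 3775–3783, 2023. arXiv:2112.00818.

[5] N.-T. Nguyen, A. Rey, L. Rey, J. Rothe, and L. Schend. Altruistic hedonic games. In *Proceedings of AAMAS*, pages 251–259, 2016.

[6] A. M. Kerkmann, S. Cramer, and J. Rothe. Altruism in coalition formation games. *Annals of Mathematics and Artificial Intelligence*, 2023. arXiv:2301.05674.

## A Appendix

Sections A.1 and A.2 form the complete proof of the five bounds. They do not use Sections A.3 and A.4.

### A.1 Proof of Theorem 1

**Proof** (a) Put $h=(\mu_e-\sigma^2n_l)/N_g\ge0$. By (1) and $N_\pi\le N_g$,

$$err_j(\pi)=\sigma^2e_j(\pi)+\frac{\mu_e-\sigma^2n_l}{N_\pi}\ \ge\ \sigma^2e_j(\pi)+h,\qquad\text{with equality for }\pi=\pi_g. \tag{6}$$

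Fix a deviation $\pi_s$. Since $\lambda\ge\Lambda^*$, some $k\in\pi_s$ has $U_k(y)\ge E/\lambda$. Then

$$U_k(z)\ \ge\ \sigma^2U_k(y)+h\ \ge\ \frac{\sigma^2E+h}{\lambda}\ =\ \frac{err_m(\pi_g)}{\lambda}\ \ge\ U_k(x).$$

The first step uses (6) and (3). The second uses the choice of $k$, together with $\lambda\ge1$ and $h\ge0$. The third is the equality case of (6), and the last uses (2) and (3). Hence $\pi_s$ does not block.

(b) Here $z=\sigma^2y$ and $err_m(\pi_g)=\sigma^2E$, so $x=(\sigma^2E/\lambda)\mathbf 1$ satisfies (2). Take a deviation attaining the maximum in (5). Each of its members has $U_i(z)\le\sigma^2E/\Lambda^*<\sigma^2E/\lambda=U_i(x)$, so it blocks. ∎

### A.2 Proof of Theorem 2

**Proof** Every term defining $D_r(\pi_s)$ is either $U_k(y)$ for some $k\in\pi_s$, or is obtained from such a utility by replacing a maximum with one of its entries. Hence $D_r\le\max_{i\in\pi_s}U_i(y)$, and so $\Lambda_r\ge\Lambda^*$. For $r=2,3$ these are equalities, because $y_j$ decreases with $n_j$ within each of $\pi_s$ and $\pi_c$.

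The FedAvg errors satisfy (2) at level $\lambda$ by fairness. They also satisfy it at level $1$, because client $m$ has the largest error. Apply Theorem 1(a) at level $\max\{1,\lambda\}$. ∎

### A.3 Proof of Theorem 3

**Lemma 1** *If $k$ is a smallest member of $\pi$, then $e_k(\pi)\ge1$ and $e_k(\pi)\ge e_k(\pi_g)$.*

**Proof** Put $\delta_j=n_l-n_j\ge0$ and $T_\pi=\sum_{j\in\pi}n_j\delta_j=N_\pi n_l-Q_\pi$. For any coalition containing $k$,

$$e_k(\pi)=1+\frac{2\delta_k}{N_\pi}-\frac{T_\pi}{N_\pi^2}.$$

Since $k$ is smallest in $\pi$, we have $T_\pi\le\delta_kN_\pi$, which gives the first claim. Using also $T_{\pi_g}\ge T_\pi$,

$$e_k(\pi)-e_k(\pi_g)\ \ge\ \Big(\frac1{N_\pi}-\frac1{N_g}\Big)\Big(2\delta_k-\frac{T_\pi}{N_\pi}-\frac{T_\pi}{N_g}\Big)\ \ge\ 0.\qquad∎$$

**Proof of Theorem 3** (a) By Lemma 1 and (6), a smallest member $k$ of any deviation has $err_k(\pi_s)\ge err_k(\pi_g)$. This proves stability. Lemma 1 also gives $D_2(\pi_s)\ge1$, and $D_2(\{l\})=1$. Hence $\Lambda_2=E$, and expanding $e_m(\pi_g)$ gives the stated formula.

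(b) A client $f$ of size $n_m$ is smallest in any coalition containing it, so $y_f\ge e_f(\pi_g)=E$ by Lemma 1. Thus $U_i(y)\ge E$ for every client and every deviation, and $\Lambda_3=\Lambda^*\le1$. ∎

### A.4 Levels below one

For the optimality statement in Section 5.2, we show that Theorem 1(a) holds for every $\lambda\ge\Lambda^*$, including $\lambda<1$. This uses the ratio comparison sought in [1], proved here without differentiation.

**Proof** Let $a_j(\pi)=d(\pi,n_j)/N_\pi=N_\pi+Q_\pi/N_\pi-2n_j\ge0$. From $n_j\ge n_m$, $Q_{\pi_g}\ge Q_\pi$ and $Q_\pi\le N_\pi N_g$, we get

$$a_m(\pi_g)-a_j(\pi)\ \ge\ (N_g-N_\pi)\Big(1-\frac{Q_\pi}{N_\pi N_g}\Big)\ \ge\ 0.$$

Therefore

$$\frac{err_j(\pi)}{e_j(\pi)}=\sigma^2+\frac{\mu_e-\sigma^2n_l}{n_l+a_j(\pi)}\ \ge\ \frac{err_m(\pi_g)}{E}=:c.$$

Given a deviation, choose $k\in\pi_s$ with $U_k(y)\ge E/\lambda$. By (2) and (3), $U_k(z)\ge cU_k(y)\ge err_m(\pi_g)/\lambda\ge U_k(x)$. ∎
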